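# Kinetic Langevin Monte Carlo at Low Friction Can Mix Exponentially Slowly, However Small the Step Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** For $\alpha$-strongly convex and $\beta$-smooth potentials, kinetic Langevin Monte Carlo (KLMC) is known to converge to its own stationary distribution at a dimension-independent rate when the friction $\gamma$ is at least of order $\sqrt\beta$. The underlying diffusion needs no such condition, so the restriction might seem to be an artifact of coupling proofs. We show that it is necessary up to a universal constant. Consider the stochastic exponential Euler, OBABO or BAOAB discretization, with $\beta/\alpha\ge34$ and $\gamma\le c_0\sqrt\beta$. For every sufficiently small step size $h>0$, we construct smooth potentials in this class on which the chain, started at the mode, needs $e^{cd}$ steps to approach its own stationary distribution. Here $c>0$ depends on $h,\gamma,\beta$ but not on the dimension $d$. For large condition numbers and low friction, the result covers every step size that is stable on Gaussian targets. The proof amplifies the integrator's small violation of the fluctuation–dissipation relation until it sustains a macroscopic periodic orbit.

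**Contents.** 1 Introduction · 2 Preliminaries · 3 Main Results · 4 Discussions · 5 Proofs

## 1 Introduction

Let $U:\mathbb R^d\to\mathbb R$ have Hessian between $\alpha I_d$ and $\beta I_d$. The kinetic Langevin dynamics with friction $\gamma>0$,
$$
dX_t=V_t\,dt,\qquad dV_t=-\nabla U(X_t)\,dt-\gamma V_t\,dt+\sqrt{2\gamma}\,dB_t, \tag{1}
$$
preserves $\pi\propto\exp(-U(x)-|v|^2/2)$. Discretizing (1) with step size $h$ gives a Markov kernel $K$, and the resulting sampler is called kinetic Langevin Monte Carlo (KLMC). Its stationary distribution $\pi_h$ differs from $\pi$. An analysis of KLMC therefore usually has two parts: a rate of convergence to $\pi_h$ and a bound on the bias. This paper concerns the first part.

Synchronous coupling has been used to study the stochastic exponential Euler scheme, or exponential integrator [CCBJ18, DR20, SZ21], and the splitting schemes OBABO and BAOAB [Mon21, LPW24]. Kim, Gruffaz, Park and Durmus [KGPD25] asked how far the parameter restrictions in these results can be relaxed. For the exponential integrator, they proved that a squared weighted Wasserstein distance contracts by the factor $1-h\alpha/\gamma$ per step whenever
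$$
\frac{2h}{\gamma(1-e^{-\gamma h})}+\frac{6}{\gamma^2}<\frac1\beta . \tag{2}
$$
This removes the earlier upper bound on $\gamma h$ and reaches the overdamped limit. The restriction at the other end, $\gamma\gtrsim\sqrt\beta$, remains in all of these works. It excludes the friction $\gamma\asymp\sqrt\alpha$ at which (1) is accelerated [CLW23, Lu26].

There are reasons to expect that this restriction can also be removed. Synchronous coupling of (1) does fail at low friction [Mon23], but the diffusion still converges in relative entropy at a dimension-independent rate for every $\gamma>0$ [Lu26, Thm. 2.3]. In each fixed dimension, the discretized chains are geometrically ergodic at any friction, uniformly in small $h$ [DEMS25]. This suggests that there is a threshold $h_0(\alpha,\beta,\gamma)>0$ below which KLMC mixes rapidly in every dimension.

The closest negative result is due to Bou-Rabee [Bou26]. He converts cycles of the heavy-ball method [LRP16, GTD23] into metastability of splitting schemes in dimensions one and two, and so rules out accelerated cold-start mixing. Those cycles disappear once $h\lesssim\gamma/\beta$, because the noise-free recursion then converges globally [GFJ15]. Small step sizes are therefore left open.

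We prove that no such threshold $h_0$ exists. Our contributions are the following.

- **Section 3.1.** At friction $\gamma\le c_0\sqrt\beta$, the worst-case mixing time from the mode is exponential in $d$ for every fixed small $h$ (Theorem 3.1). This holds for the exponential integrator, OBABO and BAOAB. Hence no proof technique can extend the dimension-independent contraction results to low friction (Corollary 3.3).
- **Section 3.2.** Each integrator violates the fluctuation–dissipation relation by a small amount $\varepsilon\ne0$. We give a recursion on response and covariance functions that amplifies this violation geometrically. After $O(\log(1/|\varepsilon|))$ rounds it produces negative damping (Theorem 3.4).
- **Section 3.3.** Every round can be implemented by a finite-dimensional potential, with Hessian bounds that do not depend on the number of rounds (Theorem 3.5).

The construction borrows ideas from physics. Sivak, Chodera and Crooks [SCC13] interpreted a Langevin integrator as a driven nonequilibrium system. Obtaining gain from modes at unequal temperatures is the principle of the three-level maser [SS59]. Our recursion has the form of the mode-coupling equations [Kra61, BCKM96]. All the statements we need about it are proved below. Section 4 discusses limitations, and Section 5 contains the proofs.

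## 2 Preliminaries

**Notation.** We write $\mathrm{TV}$ for total variation distance, $\mathrm W_2$ for the Euclidean Wasserstein-2 distance and $\delta_z$ for a point mass. The class $C_b^\infty$ consists of the bounded smooth functions whose derivatives are all bounded. For sequences indexed by $\mathbb Z$, put
$$
(f*g)(k)=h\sum_jf(j)g(k-j),\qquad \hat f(\omega)=h\sum_kf(k)e^{i\omega hk},\qquad \omega\in\mathbb T=(-\pi/h,\pi/h].
$$
Then $\widehat{fg}=\hat f\circledast\hat g/(2\pi)$, where $\circledast$ is periodic convolution on $\mathbb T$. A sequence is *causal* if it vanishes for $k\le0$.

### 2.1 Discretizations

Let $\delta=e^{-\gamma h}$. Each scheme updates $Z_k=(X_k,V_k)$ coordinatewise by
$$
Z_{k+1}=AZ_k-\mathbf b\,\nabla U(X_k)+\Gamma\xi_k,\qquad A=\begin{pmatrix}1&A_{12}\\0&\delta\end{pmatrix}, \tag{3}
$$
where the $\xi_k$ are independent standard Gaussian vectors.

- *Exponential integrator.* Here $A_{12}=\frac{1-\delta}\gamma$ and $\mathbf b=\big(\frac{\gamma h-1+\delta}{\gamma^2},\frac{1-\delta}{\gamma}\big)^\top$. The matrix $\Gamma$ is invertible, and $\Gamma\Gamma^\top$ is the covariance of $\sqrt{2\gamma}\int_0^h\big(\frac{1-e^{-\gamma s}}\gamma,e^{-\gamma s}\big)^\top dB_s$.
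- *OBABO.* Here $A_{12}=h\sqrt\delta$, $\mathbf b=\frac{h(1+\delta)}2(h,\sqrt\delta)^\top$ and $\Gamma=\sqrt{1-\delta}\begin{pmatrix}h&0\\\sqrt\delta&1\end{pmatrix}$.
- *BAOAB.* Here $A_{12}=\frac{h(1+\delta)}2$, $\mathbf b=\big(\frac{h^2(1+\delta)}2,h\delta\big)^\top$ and $\Gamma=\sqrt{1-\delta^2}\,(h/2,1)^\top$.

For the splitting schemes [LM13], $V$ is the velocity with the last half kick removed. It equals $v+\frac h2\sqrt\delta\,\nabla U(x)$ for OBABO and $v+\frac h2\nabla U(x)$ for BAOAB. This change of variables is bi-Lipschitz with constants independent of $d$, and it does not affect our results.

Eliminating the velocity gives
$$
X_{k+1}-(1+\delta)X_k+\delta X_{k-1}=-q_0\nabla U(X_k)-q_1\nabla U(X_{k-1})+\mathsf n_k. \tag{4}
$$
For the splitting schemes, $q_0=h^2(1+\delta)/2$ and $q_1=0$. The noise $\mathsf n$ is white with variance $h^2(1-\delta^2)$ for OBABO, while $\mathsf n_k=\frac h2\sqrt{1-\delta^2}(\xi_k+\xi_{k-1})$ for BAOAB.

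For the exponential integrator, $q_0=(\gamma h-1+\delta)/\gamma^2$ and $q_1=(1-\delta-\gamma h\delta)/\gamma^2$. In this case $\mathsf n_k$ is a Wiener integral with weight $\sqrt{2\gamma}\,(h-|s-kh|)_+(1+O(\gamma h))$.

A scheme is *stable* on $U=\lambda|x|^2/2$ if its linear recursion has spectral radius below one. By (4), this means
$$
\lambda q_1<1-\delta\qquad\text{and}\qquad\lambda(q_0-q_1)<2(1+\delta). \tag{5}
$$

### 2.2 Assumptions on the Potential

**Assumption 2.1.** The potential $U\in C^\infty(\mathbb R^d)$ satisfies $\alpha I_d\preceq\nabla^2U\preceq\beta I_d$ and $\nabla U(0)=0$.

### 2.3 Parametrization

Rescaling positions by $\sqrt{\lambda_0}$ changes $(\alpha,\beta,h,\gamma)$ into $(\alpha/\lambda_0,\beta/\lambda_0,h\sqrt{\lambda_0},\gamma/\sqrt{\lambda_0})$. Except in Sections 3.1 and 4, we use this to normalize $\beta=17$ and $\alpha\le1/2$. Define
$$
\varepsilon=-\frac h{2\gamma}\ \ \text{(exponential integrator)},\qquad \varepsilon=-\frac{h^2}6\ \ \text{(OBABO)},\qquad \varepsilon=\frac{h^2}{12}\ \ \text{(BAOAB)}.
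$$
The *small-parameter regime* means that $\max(\gamma,h,|\varepsilon|)$ is below a sufficiently small universal constant. In this regime $|\varepsilon|\ge h^2/12$, and (5) holds for all $\lambda\in[1,16]$.

### 2.4 Baths and Oscillators

Set
$$
p(\omega)=\frac{(1+\delta)(1-\cos h\omega)+i(1-\delta)\sin h\omega}{h^2},\qquad q(\omega)=\frac{q_0+q_1e^{ih\omega}}{h^2}.
$$
Let $h^4\nu(\omega)$ be the transform of the covariance sequence of one coordinate of $\mathsf n$.

Take the scalar potential $\lambda x^2/2$ and add a bounded force $F_k$ to $-\lambda X_k$. By (4), the stationary position is $R_\lambda*F$ plus a Gaussian process with covariance $C_\lambda$, where
$$
\hat R_\lambda=\frac q{\lambda q-p},\qquad \hat C_\lambda=\frac\nu{|\lambda q-p|^2}.
$$

A *bath* is a pair $(\Sigma,D)$ of real, exponentially decaying sequences with $\Sigma$ causal and $\hat D\ge0$. It represents the force $\Sigma*X+\Theta$, where $\Theta$ is independent Gaussian noise with covariance $D$. A bath is *stable* if $1-t\hat R_1\hat\Sigma$ has no zero on $\mathbb T$ for any $t\in[0,1]$. By the argument principle and continuity in $t$, these functions of $e^{ih\omega}$ then have no zero in the closed unit disk.

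Attaching a stable bath to a coordinate with $\lambda=1$ gives an *oscillator*. Its response $R$ and covariance $C$ are defined by
$$
\hat R=\frac q\Delta,\qquad \hat C=\frac{\nu+|q|^2\hat D}{|\Delta|^2},\qquad \Delta=(1-\hat\Sigma)q-p. \tag{6}
$$
Both sequences decay exponentially, and $R$ is causal.

The *defect* of a pair is $\mathcal E[R,C](\omega)=2\operatorname{Im}\hat R(\omega)-\omega\hat C(\omega)$. For the diffusion (1), the fluctuation–dissipation relation says that the corresponding quantity vanishes. For the oscillator (6), direct calculation gives
$$
\mathcal E[R,C]=\frac{\mathsf e+|q|^2\mathcal E[\Sigma,D]}{|\Delta|^2},\qquad \mathsf e=2\operatorname{Im}(p\bar q)-\omega\nu . \tag{7}
$$

### 2.5 Networks and Features

A *network* is a potential $u(x)=\frac12\sum_j\lambda_jx_j^2+\tilde u(x)$ on some $\mathbb R^m$ such that
$$
\lambda_j\in[1,16],\qquad \tilde u\in C_b^\infty,\qquad \nabla\tilde u(0)=0,\qquad \|\nabla^2\tilde u\|\le1/2 .
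$$
Every network satisfies Assumption 2.1. Its chain has a unique stationary law $\varpi$, by Lemma 5.4 below. The network has *ports* $I\subset\{1,\dots,m\}$ and *slack* $\iota$ if
$$
|\langle w,\nabla^2\tilde u(x)w\rangle|\le\Big(\frac18+\iota\Big)|w|^2-\frac1{16}\sum_{j\in I}w_j^2\qquad\text{for all }x,w. \tag{8}
$$

A *feature* is a function $\varphi\in C_b^\infty$ of the ports that is odd under flipping the signs of some set of coordinates on which $\tilde u$ does not depend. By symmetry, $\varpi\varphi=0$ and $K^k\varphi(0)=0$ for all $k\ge0$.

The *kernels* $(\Sigma^\varphi,D^\varphi)$ of a feature are defined from the stationary chain. We put $D^\varphi(k)=\mathbb E[\varphi(X_k)\varphi(X_0)]$. We let $h\Sigma^\varphi(k)$ be the derivative at $f=0$ of $\mathbb E\varphi(X_k)$ when the force $f\nabla\varphi(X_0)$ is added at time $0$.

## 3 Main Results

### 3.1 Slow Convergence to Stationarity

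**Theorem 3.1.** *There is a universal $c_0\in(0,1]$ with the following property. Suppose that $\beta/\alpha\ge34$, $0<\gamma\le c_0\sqrt\beta$ and*
$$
0<h\le c_0\gamma/\beta\quad\text{(exponential integrator)},\qquad 0<h\le c_0/\sqrt\beta\quad\text{(OBABO, BAOAB)}.
$$
*Then there are $c>0$ and $d_0$, depending only on the scheme and on $h,\gamma,\beta$, such that for every $d\ge d_0$ some potential satisfying Assumption 2.1 has the following properties.*

*(i) The kernel $K$ has a unique stationary distribution $\pi_h$, and*
$$
\mathrm{TV}(\delta_{(0,0)}K^k,\pi_h)\ge0.99\qquad\text{for all }k\le e^{cd}.
$$

*(ii) There are sets $\mathcal A,\mathcal B\subset\mathbb R^d$ at distance at least $c\sqrt d$, and a law $\mu_0$ with second moment at most $d/c$, with the following behavior. The chain started at $(0,0)$ has $X_k\in\mathcal A$ for all $d_0\le k\le e^{cd}$. The chain started from $\mu_0$ has $X_k\in\mathcal B$ for all $k\le e^{cd}$. Each of these events has probability at least $1-e^{-cd}$.*

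*Proof.* See Section 5.3. ∎

Part (i) measures distance to $\pi_h$, so it is not a statement about bias. Part (ii) shows that averaging over iterations does not remove the dependence on the initial state.

The diffusion behaves differently on the same potentials. Started from $(0,0)$, its law at time $1$ has relative entropy $O(d)$ with respect to $\pi$, by Girsanov comparison with the force-free dynamics. By [Lu26, Thm. 2.3], this entropy decays exponentially, with constants depending only on $\alpha$ and $\gamma$. The diffusion therefore mixes in time $O(\log d)$.

For large condition numbers, no smallness condition on $h$ is needed.

**Corollary 3.2 (All Stable Step Sizes).** *Suppose that $\max(\gamma,\sqrt\alpha)\le c_0^2\sqrt\beta/12$. Then the conclusions of Theorem 3.1 hold for every $h>0$ at which the scheme is stable on $U=\beta|x|^2/2$.*

*Proof.* For the splitting schemes, (5) gives $h<2/\sqrt\beta$. For the exponential integrator it gives
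$$
\frac{\gamma^2}\beta>1-\frac{\gamma h}{e^{\gamma h}-1}\ge\frac{\gamma h}{2+\gamma h}.
$$
Since $\gamma^2\le\beta/2$, this implies $h<4\gamma/\beta$. Apply Theorem 3.1 with $c_0^2\beta/4$ in place of $\beta$. ∎

In particular, Corollary 3.2 covers the accelerated friction $\gamma\asymp\sqrt\alpha$ once $\beta/\alpha$ is large.

**Corollary 3.3 (Absence of Contraction).** *In the setting of Theorem 3.1 or Corollary 3.2, suppose that*
$$
\mathrm W_2(\mu K^k,\mu'K^k)\le C_d(1-c_d)^k\,\mathrm W_2(\mu,\mu')
$$
*for all $k,\mu,\mu'$ and all potentials on $\mathbb R^d$ satisfying Assumption 2.1, where $C_d\ge1$ and $c_d\in(0,1)$. Then $c_d=O\big((1+\log C_d)e^{-cd}\big)$.*

*Proof.* Take $\mu=\delta_{(0,0)}$, $\mu'=\mu_0$ and $k=\lfloor e^{cd}\rfloor$. The initial distance is at most $\sqrt{d/c}$. By part (ii), the final distance is at least $c\sqrt d/2$ for large $d$. Hence $c_dk\le\log(2C_d/c^{3/2})$. ∎

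Condition (2) holds for $\gamma\ge3\sqrt\beta$ and all small $h$, and [LPW24] gives high-friction contraction for the splitting schemes. The worst-case behavior of KLMC thus changes from dimension-independent contraction to exponentially slow mixing at friction of order $\sqrt\beta$.

### 3.2 Amplification of the Defect

Fix a nonnegative $\rho\in C_c^\infty((4,16))$ with $\rho(9)=18/\pi$, and set
$$
R_*=\int R_\lambda\,\rho(\lambda)\,d\lambda,\qquad C_*=\int C_\lambda\,\rho(\lambda)\,d\lambda .
$$
This pair describes a mixture of uncoupled coordinates with frequencies around $3$. We call it the *pump*.

Given an oscillator $(R,C)$ with variance $\sigma^2=C(0)$, define a new bath by the pointwise products
$$
\Sigma^+=\frac{2\gamma}{\sigma^4}\big(2RCC_*+C^2R_*\big),\qquad D^+=\frac{2\gamma}{\sigma^4}\,C^2C_* . \tag{9}
$$
Up to normalization, these are the kernels of the product of the pump and two independent copies of the oscillator.

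**Theorem 3.4.** *In the small-parameter regime, start from the zero bath and apply (6) and (9) alternately. After $O(\log(1/|\varepsilon|))$ rounds, one obtains a bath with*
$$
\sup|\hat\Sigma|\le\sqrt\gamma\qquad\text{and}\qquad\operatorname{Im}\hat\Sigma(1)<-\gamma/2 .
$$
*All earlier baths are stable, and the variances of their oscillators lie between two positive universal constants.*

*Proof.* See Section 5.1. ∎

A bath with zero defect has $\operatorname{Im}\hat\Sigma(1)=\hat D(1)/2\ge0$, so it damps motion at frequency $1$. The final bath supplies energy to that motion instead.

The theorem has a simple interpretation. Read $2\operatorname{Im}\hat R/\hat C$ as frequency divided by an effective temperature. This ratio is additive under products. The combination of frequencies $3-1-1=1$ therefore gives
$$
1/T_{\rm bath}=3/T_{\rm pump}-2/T .
$$
The next oscillator receives three quarters of its noise from this bath, so each round multiplies a deviation in $1/T$ by $-3/2$. The initial deviation is nonzero because the integrator gives frequencies $1$ and $3$ slightly different temperatures.

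### 3.3 Realization by Strongly Convex Potentials

Call a bath *realizable* if it is an $\ell^1$ limit of the kernels of features $\varphi$, on networks whose slack tends to zero, with $\varpi|\nabla\varphi|^2\le C_0\gamma$. Here $C_0$ is a universal constant fixed in Lemma 5.5.

**Theorem 3.5.** *Every bath produced in Theorem 3.4 is realizable.*

*Proof.* See Section 5.2. ∎

Each coordinate takes part in at most two rounds of the construction. For this reason the Hessian bounds survive arbitrarily many rounds, and only the dimension grows.

## 4 Discussions

The results of [KGPD25] show that KLMC remains contractive as the friction grows, provided that the step size is scaled suitably. We have shown that the lower bound on the friction in such results cannot be removed. At low friction, rapid mixing of the diffusion does not survive discretization uniformly in the dimension, even for second-order splitting schemes.

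The result has three limitations.

First, we do not quantify $c$ and $d_0$, and they deteriorate as $h\to0$. The theorem is therefore compatible with complexity bounds in which $h$ decreases with $d$. It would be useful to know how fast $h$ must decrease to restore rapid mixing.

Second, the potentials are built for the given $h$ and $\gamma$. We make no claim about typical targets.

Third, we locate the transition only up to a universal constant, and only for $\beta/\alpha\ge34$. We do not know whether its exact position as $h\to0$ is the synchronous coupling threshold $\sqrt\beta-\sqrt\alpha$ of [Mon23].

## 5 Proofs

We work in the small-parameter regime throughout.

### 5.1 Amplification Analysis

In this subsection all implicit constants are universal. Limits and $o(1)$ refer to $\max(\gamma,h,|\varepsilon|)\to0$, and they are uniform over the baths considered.

#### 5.1.1 Estimates for the Integrator and the Pump

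**Lemma 5.1.** *On $[-5,5]$, we have*
$$
q\to1,\qquad p/q\to\omega^2,\qquad \gamma^{-1}\operatorname{Im}(p/q)\to\omega,\qquad \nu/\gamma\to2
$$
*in $C^1$, and $\mathsf e/(2\gamma\varepsilon)\to\omega^3$ uniformly. For $5\le|\omega|\le\pi/h$ and complex $\lambda$ with $|\lambda|\le16$,*
$$
|q|\le1,\quad |q'|\lesssim1,\quad |p'|\lesssim|\omega|,\quad \nu+|\nu'|\lesssim\gamma,\quad |\mathsf e|\lesssim\gamma|\varepsilon||\omega|^3,\quad |\lambda q-p|\gtrsim\omega^2 .
$$

*Proof.* Write $\theta=h\omega$. For both splitting schemes, $2\operatorname{Im}(p\bar q)=(1-\delta^2)h^{-2}\sin\theta$. Also $\nu=(1-\delta^2)/h$ for OBABO and $\nu=(1-\delta^2)\cos^2(\theta/2)/h$ for BAOAB. Thus $\mathsf e$ equals, respectively,
$$
\frac{1-\delta^2}{h^2}(\sin\theta-\theta)\qquad\text{and}\qquad\frac{1-\delta^2}{h^2}\Big(\sin\theta-\theta\cos^2\frac\theta2\Big).
$$
The brackets are $-\theta^3/6+O(|\theta|^5)$ and $\theta^3/12+O(|\theta|^5)$.

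For the exponential integrator, $q_0$ and $q_1$ both equal $\frac{h^2}2(1+O(\gamma h))$. The Itô isometry gives $\nu=\nu_0+\nu_1\cos\theta$, with $\nu_0=\frac{4\gamma}3(1+O(\gamma h))$ and $\nu_1=\frac{2\gamma}3(1+O(\gamma h))$. Moreover,
$$
2\operatorname{Im}(p\bar q)=\frac{2\sin\theta}{h^4}\Big[(1-\delta)(q_0+q_1\cos\theta)-(1+\delta)q_1(1-\cos\theta)\Big].
$$
It follows that on $\mathbb T$,
$$
\mathsf e=-h\omega^3+O\big((\gamma h+\theta^2)(\gamma|\omega|+h|\omega|^3)\big).
$$
Since $2\gamma\varepsilon=-h$ for this scheme, the claims on $\mathsf e$ follow in all three cases.

The other limits and upper bounds follow from the same trigonometric expressions. For the exponential integrator, the limit of $\gamma^{-1}\operatorname{Im}(p/q)$ uses $h/\gamma\to0$. Finally, $\operatorname{Re}p\ge\max(24,\omega^2/3)$ for $|\omega|\ge5$, which gives the last bound. ∎

Let $g(\omega)=2\pi\rho(\omega^2)/|\omega|$. This function is smooth, even and supported in $2<|\omega|<4$, and $g(3)=12$.

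**Lemma 5.2.** *Uniformly on $\mathbb T$, we have $\hat C_*\to g$ and $\mathcal E[R_*,C_*]/\varepsilon\to\omega^3g$. Furthermore, $\hat C_*\lesssim\gamma\omega^{-4}$ for $|\omega|\ge5$, so $C_*(0)\lesssim1$. The $C^1$ norms of $\hat R_*$ and $\hat C_*$ are $O(\log(1/\gamma))$.*

*Proof.* For $|\omega|\le1$ or $|\omega|\ge5$, Lemma 5.1 gives $|\lambda q-p|\gtrsim1+\omega^2$ on the support of $\rho$. All the claims on that range follow from this bound and Lemma 5.1.

For $1\le|\omega|\le5$, put $z=p/q$. Then $|\operatorname{Im}z|\asymp\gamma$, and
$$
\hat R_*=\int\frac{\rho(\lambda)}{\lambda-z}\,d\lambda,\qquad \hat R_*'=z'\int\frac{\rho'(\lambda)}{\lambda-z}\,d\lambda,\qquad \hat C_*=\frac{\nu}{|q|^2\operatorname{Im}z}\operatorname{Im}\hat R_* .
$$
Both integrals are $O(\log(1/\gamma))$, and the last prefactor tends to $2/\omega$ in $C^1$. The function $\operatorname{Im}\hat R_*$ is a Poisson integral, so it tends uniformly to $\pi\operatorname{sign}(\omega)\rho(\omega^2)$. Lastly, $\mathcal E[R_*,C_*]=(\mathsf e/\nu)\hat C_*$ on this range. ∎

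#### 5.1.2 One Round

Define
$$
G_0(\omega)=\tfrac14\big[g(\omega-2)+2g(\omega)+g(\omega+2)\big],\qquad G_1(\omega)=\tfrac12\big[g(\omega-2)-g(\omega+2)\big].
$$
Define $G_2$ in the same way as $G_0$, with $\omega^3g(\omega)$ in place of $g(\omega)$. Then
$$
G_0(1)=3,\qquad G_1(1)=-6,\qquad G_2(1)=81 .
$$
Write $\langle a\rangle=|a|+|\varepsilon|$. A bath has *type* $a\in\mathbb R$ if, on $\mathbb T$,
$$
|\hat\Sigma|+|\hat\Sigma'|\le\sqrt\gamma,\qquad\Big|\frac{\hat D}{2\gamma}-G_0\Big|\le10^{-3},\qquad\Big|\frac{\mathcal E[\Sigma,D]}{2\gamma}-aG_1-\varepsilon G_2\Big|\le10^{-3}\langle a\rangle . \tag{10}
$$
The last error is proportional to $\langle a\rangle$. This is what allows $\varepsilon$ to be arbitrarily small at fixed $\gamma$.

**Lemma 5.3.** *Let $(\Sigma,D)$ have type $a\in[-1,3/5]$, or let it be the zero bath and put $a=0$. Then it is stable, and its oscillator has $\sigma^2\asymp1$. The bath (9) satisfies the first bound in (10). For some $a^+\in\mathbb R$, it also satisfies*
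$$
\frac{\hat D^+}{2\gamma}=G_0+o(1),\qquad\frac{\mathcal E[\Sigma^+,D^+]}{2\gamma}=a^+G_1+\varepsilon G_2+o(\langle a\rangle) \tag{11}
$$
*uniformly on $\mathbb T$. For the zero bath, $a^+=(1+o(1))\varepsilon$. In the other case,*
$$
\big|a^++\tfrac32a-\tfrac{41}2\varepsilon\big|\le\langle a\rangle/100 . \tag{12}
$$

*Proof.* **Step 1: stability.** Fix $t\in[0,1]$ and consider $1-t\hat\Sigma-p/q$ on $[0,5]$. Its real part is $1-\omega^2+o(1)$ in $C^1$. That real part therefore has a single zero $\omega_t=1+o(1)$, and its modulus is comparable to $|\omega-\omega_t|$.

Since $2\operatorname{Im}\hat\Sigma=\omega\hat D+\mathcal E[\Sigma,D]$, the imaginary part is $O(\gamma)$ on $[0,5]$. For a bath of type $a$, it is within $\gamma/10$ of $-\gamma[1+t(3-6a)]$ on a fixed neighborhood of $1$. The bracket is at least $2/5$. For the zero bath the same holds with the bracket replaced by $1$. Hence
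$$
|1-t\hat\Sigma-p/q|\asymp|\omega-\omega_t|+\gamma\qquad\text{on }[0,5].
$$
Negative frequencies follow by conjugation, and Lemma 5.1 covers $|\omega|\ge5$. Stability follows because
$$
1-t\hat R_1\hat\Sigma=\frac{(1-t\hat\Sigma)q-p}{q-p}.
$$

**Step 2: the oscillator.** By (6) and Step 1,
$$
\hat C\asymp\frac{\gamma}{(|\omega-\omega_1|+\gamma)^2}\ \text{ on }[0,5],\qquad \hat C\lesssim\gamma\omega^{-4}\ \text{ for }|\omega|\ge5,\qquad \|\hat R\|_{L^1}\lesssim\log(1/\gamma).
$$
Thus $\sigma^2\asymp1$. The even probability measure $\mu=\hat C\,d\omega/(2\pi\sigma^2)$ puts mass $1-o(1)$ within distance $o(1)$ of $\{-1,1\}$.

By (7), $|\mathcal E[R,C]|\lesssim\gamma\langle a\rangle$ for $|\omega|\ge5$. For $|\omega|\le5$ we have $\mathcal E[R,C]=r\hat C$, where
$$
r=\frac{\mathsf e+|q|^2\mathcal E[\Sigma,D]}{\nu+|q|^2\hat D}
$$
is odd and $|r|\lesssim\langle a\rangle$. Define $a^+=2\int_0^5r\,d\mu$.

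Now let $\omega=1+o(1)$. For the zero bath, $r(\omega)=(1+o(1))\varepsilon$. For a bath of type $a$,
$$
r(\omega)=\frac{82\varepsilon-6a+\eta_1\langle a\rangle}{4+\eta_2},\qquad|\eta_1|,|\eta_2|\le10^{-3}+o(1).
$$
This is within $0.006\langle a\rangle$ of $(82\varepsilon-6a)/4$. The claims on $a^+$ follow.

**Step 3: the new bath.** Transforming (9) gives
$$
\frac{\hat D^+}{2\gamma}=\mu\circledast\mu\circledast\hat C_*,\qquad\frac{\hat\Sigma^+}{2\gamma}=\frac{\hat R}{\pi\sigma^2}\circledast\mu\circledast\hat C_*+\mu\circledast\mu\circledast\hat R_* .
$$
By Lemma 5.2 and Step 2, the first expression is $G_0+o(1)$. Likewise $\|\hat\Sigma^+\|_{C^1}\lesssim\gamma\log^2(1/\gamma)$, which is at most $\sqrt\gamma$ in our regime.

Take imaginary parts in the second expression and substitute the definition of the defect. This gives
$$
\frac{\mathcal E[\Sigma^+,D^+]}{2\gamma}=\frac{\mathcal E[R,C]}{\pi\sigma^2}\circledast\mu\circledast\hat C_*+\mu\circledast\mu\circledast\mathcal E[R_*,C_*]+\mathcal R,
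$$
$$
\mathcal R(\omega)=\iint(s_1+s_2+s_3-\omega)\,\hat C_*(s_3)\,\mu(ds_1)\,\mu(ds_2),
$$
where $s_3\in\mathbb T$ is congruent to $\omega-s_1-s_2$ modulo $2\pi/h$.

In the first term, the part of $\mathcal E[R,C]$ on $|\omega|\ge5$ contributes $O(\gamma\langle a\rangle)$. The rest is $(2r\mu)\circledast\mu\circledast\hat C_*$. By Step 2 and the uniform continuity of $g$, this equals
$$
a^+(\delta_1-\delta_{-1})\circledast\tfrac12(\delta_1+\delta_{-1})\circledast g+o(\langle a\rangle)=a^+G_1+o(\langle a\rangle).
$$
The second term is $\varepsilon G_2+o(|\varepsilon|)$.

In $\mathcal R$, the factor $s_1+s_2+s_3-\omega$ is $O(1/h)$. It vanishes unless some $|s_j|\ge\pi/(3h)$. The density of that variable is $O(\gamma h^4)$ there, and the other two densities have bounded mass. Hence $|\mathcal R|\lesssim\gamma h^3=o(|\varepsilon|)$, which proves (11). ∎

#### 5.1.3 Proof of Theorem 3.4

By Lemma 5.3, the first nonzero bath has type $a=(1+o(1))\varepsilon$. Put $x=a-41\varepsilon/5$, so that $|x|\ge7|\varepsilon|$ for this bath.

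Suppose that the current bath has type $a\in[-1,3/5]$ and that $|x|\ge7|\varepsilon|$. Then $\langle a\rangle\le3|x|$. With $x^+=a^+-41\varepsilon/5$, inequality (12) reads $|x^++\frac32x|\le\langle a\rangle/100$. Consequently
$$
|x^+|\ge1.4|x|,\qquad a^+\in[-1,2],\qquad\langle a^+\rangle\ge|x^+|/9\gtrsim\langle a\rangle .
$$
The last bound and (11) show that the next bath has type $a^+$. The smallness required for this does not depend on the round.

Since $|x|$ grows geometrically, within $O(\log(1/|\varepsilon|))$ rounds we reach a first bath of type $a\in(3/5,2]$. For that bath, (10) gives
$$
\frac{\operatorname{Im}\hat\Sigma(1)}\gamma=\frac{\hat D(1)+\mathcal E[\Sigma,D](1)}{2\gamma}\le3-6a+0.004<-\frac12 .\qquad∎
$$

### 5.2 Realization Analysis

From now on $h$ and $\gamma$ are fixed. Unless stated otherwise, implicit constants may depend on them and on the network and feature under consideration. They never depend on time indices or on the number of copies.

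#### 5.2.1 Response of a Fixed Network

For a function of $z=(x,v)$, put $\|\psi\|_r=\max_{j\le r}\sup_z|\nabla^j\psi(z)|/(1+|z|)$.

**Lemma 5.4.** *The kernel $K$ of a network has a unique stationary law $\varpi$, and this law has all moments. There is $\vartheta<1$ such that $\|K^j\psi-\varpi\psi\|_r\lesssim\vartheta^j\|\psi\|_r$ for $r=0,1,2$.*

*Proof.* We first show that $K^2$ has a continuous positive density and that $\|K^2\psi\|_2\lesssim\|\psi\|_0$. If $\Gamma$ is invertible, this follows by differentiating the Gaussian transition density. For BAOAB, (3) gives
$$
X_2-\tfrac h2V_2=2X_1-\tfrac{h^2}2\nabla u(X_1)-X_0-\tfrac h2\big(V_0-h\nabla u(X_0)\big).
$$
The map $x\mapsto2x-\frac{h^2}2\nabla u(x)$ is a diffeomorphism, and all derivatives of its inverse are bounded. Thus $\xi=(\xi_0,\xi_1)$ is a function of $(Z_0,Z_2)$ with bounded derivatives, and its Jacobian determinant in $Z_2$ is bounded away from zero. By change of variables, the two-step density is positive and smooth. Its $r$th derivative in $Z_0$ is at most $O((1+|\xi|)^r)$ times the density, which proves the claim.

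The mean map of (3) is a stable linear map plus a bounded function. For a suitable norm $|\cdot|_*$, the function $\mathcal V=1+|z|_*$ therefore satisfies $K^2\mathcal V\le\vartheta_0\mathcal V+O(1)$ with $\vartheta_0<1$. The density bound gives a minorization on every sublevel set of $\mathcal V$.

Under these two conditions, Harris' theorem [HM11] gives a unique stationary law and geometric convergence in the $\mathcal V$-weighted supremum norm. This is the case $r=0$. The smoothing bound gives $r=1,2$ for $j\ge2$, and the chain rule handles $j\le1$. The moments are finite because the stationary state is a geometrically weighted sum of bounded and Gaussian terms. ∎

Now add an adapted force $F_k$ with $|F_k|\le1$ to $-\nabla u(X_k)$. The same geometric sum bounds all moments of the driven chain, uniformly in time and in the force, when the chain is stationary or starts at $0$.

Let $\psi_j=K^j\psi-\varpi\psi$. Let $\mathsf D\psi_j(z)$ be the gradient, at zero force, of the one-step mean of $\psi_j$ with respect to the force. Taylor's formula gives a decomposition of Gordin type [Gor69]:
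$$
\psi_j(Z_{k+1})-\psi_{j+1}(Z_k)=\Xi_{j,k+1}+\langle F_k,\mathsf D\psi_j(Z_k)\rangle+O\big(\vartheta^j\|\psi\|_2|F_k|^2(1+|Z_k|)\big). \tag{13}
$$
Here $\Xi_{j,k+1}$ is $\psi_j(Z_{k+1})$ minus its conditional mean given the past, and $\|\Xi_{j,k+1}\|_{L^2}\lesssim\vartheta^j\|\psi\|_0$. The last two terms together are also $O(\vartheta^j\|\psi\|_1|F_k|(1+|Z_k|))$. We call this the first-order form of (13).

For a feature $\varphi$, the functions $g_j=\langle\nabla\varphi,\mathsf D\varphi_j\rangle$ satisfy
$$
\|g_j\|_1\lesssim\vartheta^j,\qquad\varpi g_j=h\Sigma^\varphi(j+1). \tag{14}
$$
Together with Lemma 5.4, this shows that $(\Sigma^\varphi,D^\varphi)$ is a bath.

We also need to express the response as a correlation. A unit force on one coordinate at time $0$ has the same effect on all positions as shifting that coordinate's noises $\xi_l$ by deterministic amounts $\mathsf c_l$, $l\ge0$. If $\Gamma$ is invertible, take $\mathsf c_0=\Gamma^{-1}\mathbf b$ and $\mathsf c_l=0$ for $l\ge1$. For BAOAB, (4) shows that $\mathsf c_l=(-1)^l\,2q_0/(h\sqrt{1-\delta^2})$ works.

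Define $S_k=h^{-1}\sum_{l=0}^{k-1}\langle\mathsf c_l,\xi_l\rangle$ coordinatewise. Each component is Gaussian with variance $O(k)$, and its law does not depend on the network. Differentiating the Gaussian density of the noise gives
$$
\Sigma^\varphi(k)=\mathbb E\big[\varphi(X_k)\langle\nabla\varphi(X_0),S_k\rangle\big],\qquad k\ge1. \tag{15}
$$

#### 5.2.2 Proof of Theorem 3.5

Call an oscillator $(R,C)$ *realizable* if there are networks, each with a port $y$ and with slack tending to zero, that have the following property. In stationarity, for every $k\ge1$, the vector $(y_0,y_k,S_k^y)$ converges in law to a centered Gaussian vector with
$$
\operatorname{Var}y_0=\operatorname{Var}y_k=C(0),\qquad\operatorname{Cov}(y_0,y_k)=C(k),\qquad\operatorname{Cov}(y_k,S^y_k)=R(k).
$$
Note that $y_0$ and $S_k^y$ are always independent.

**Lemma 5.5.** *If $(R,C)$ is realizable and $\sigma^2$ obeys the universal bounds of Theorem 3.4, then the bath (9) is realizable.*

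**Lemma 5.6.** *If a stable bath is realizable, then so is its oscillator (6).*

The oscillator of the zero bath is realized by $u(y)=y^2/2$. Theorem 3.5 follows by applying the two lemmas alternately. ∎

#### 5.2.3 Proof of Lemma 5.5

Take two uncoupled copies of a network approximating $(R,C)$, with ports $y$ and $y'$. Add finitely many uncoupled coordinates $z_l$ with potentials $\lambda_lz_l^2/2$, and declare these to be ports too. The slack is unchanged.

Let $\sum_l\rho_l\delta_{\lambda_l}$ be a Riemann approximation of $\rho(\lambda)\,d\lambda$, and let $s(x)=\ell\tanh(x/\ell)$. Define
$$
\varphi=\frac{\sqrt{2\gamma}}{\sigma^2}\,s(y)\,s(y')\sum_l\sqrt{\rho_l}\,s(z_l).
$$
This function is odd in $(z_l)$, so it is a feature.

Put $C^s(k)=\mathbb E[s(y_k)s(y_0)]$ and $R^s(k)=\mathbb E[s(y_k)s'(y_0)S^y_k]$. Define $C_l^s$ and $R^s_l$ in the same way for $z_l$. Independence, $\mathbb Es(z_l)=0$ and (15) give
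$$
D^\varphi=\frac{2\gamma}{\sigma^4}(C^s)^2\sum_l\rho_lC_l^s,\qquad\Sigma^\varphi=\frac{2\gamma}{\sigma^4}\sum_l\rho_l\big(2R^sC^sC_l^s+(C^s)^2R_l^s\big).
$$

For jointly Gaussian variables, integration by parts gives $R^s(k)=R(k)\,\mathbb E[s'(y_k)s'(y_0)]$. The derivative of $C^s(k)$ with respect to the covariance $C(k)$ is the same expectation. Since $s$ is odd and $|s'|\le1$, we obtain $|R^s|\le|R|$ and $|C^s|\le|C|$ in the Gaussian case. In particular, $R_l^s$ and $C_l^s$ decay exponentially.

Now take three limits in order.

1. Pass to the limit along the networks. The sequences $C^s$ and $R^s$ converge pointwise to their Gaussian values. They are bounded by $\ell^2$ and $O(\ell\sqrt k)$, uniformly over the networks. The exponential decay of $R_l^s$ and $C_l^s$ then gives convergence of the kernels in $\ell^1$.
2. Let the truncation level $\ell$ tend to infinity, using dominated convergence.
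3. Refine the Riemann sum, using the continuity of $\lambda\mapsto(R_\lambda,C_\lambda)$ in $\ell^1$.

The resulting limit is (9). Along the same limits,
$$
\limsup\varpi|\nabla\varphi|^2\le\frac{2\gamma}{\sigma^4}\Big(2\sigma^2C_*(0)+\sigma^4\int\rho\Big).
$$
By Lemma 5.2 and the bounds on $\sigma^2$, this is less than $C_0\gamma$ for a universal $C_0$. ∎

#### 5.2.4 Proof of Lemma 5.6

Stability is preserved under small $\ell^1$ perturbations, and the oscillator (6) depends continuously on the bath. By a diagonal argument, it suffices to treat a stable bath $(\Sigma,D)=(\Sigma^\varphi,D^\varphi)$ coming from one network $u$ of small slack $\iota$, with $\varpi|\nabla\varphi|^2\le C_0\gamma$. We realize its oscillator by networks whose slack tends to $\iota$.

**Step 1: the potential.** Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,1/2]$ and $0$ on $[1,\infty)$. Let $\ell=N^{1/8}$, and let $\Lambda$ be a large constant, chosen in Step 4. For $w\in\mathbb R^2$ put
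$$
\Psi(w)=w_1w_2\,t(|w|),\qquad t(r)=\chi\big(\Lambda^{-1}\log(r/\ell)\big),\qquad Jw=(w_2,w_1).
$$
We have $r|t'|+r^2|t''|\lesssim1/\Lambda$ with a universal constant. Hence $\|\nabla^2\Psi\|\le2$ for large $\Lambda$. Also, again with a universal constant,
$$
|\nabla\Psi(w)-t(r)Jw|\lesssim\Lambda^{-1}|w|\,\big(1+\big|\log(|w|/r)\big|\big)\qquad\text{for all }r>0 . \tag{16}
$$

On $\mathbb R\times(\mathbb R^m)^N$ define
$$
u_N=\frac{y^2}2+\sum_{i=1}^Nu(x^i)-\frac1{32}\Psi(y,M)\chi(Q),\qquad M=\frac{32}{\sqrt N}\sum_i\varphi(x^i),\qquad Q=|\nabla M|^2 .
$$
For fixed $\Lambda$ we have $|\Psi|\lesssim\ell^2$ and $|\nabla\Psi|\lesssim\ell$. We also have
$$
|\nabla M|\lesssim1,\qquad \|\nabla^2M\|+|\nabla Q|\lesssim N^{-1/2},\qquad \|\nabla^2Q\|\lesssim N^{-1}.
$$
Up to $O(\ell^2/\sqrt N)$, the Hessian of the coupling is therefore the term containing $\nabla^2\Psi$. Since $Q\le1$ wherever $\chi(Q)\ne0$, that quadratic form is bounded by $1/16$ times the squared norm of the components along $y$ and the old ports. By (8), $u_N$ is a network with the single port $y$ and slack $\iota+o(1)$.

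**Step 2: a closed equation.** Run the stationary chain of $u_N$, indexed by $k\in\mathbb Z$, and put $w_k=(y_k,M_k)$. Copy $i$ is a chain for $u$ driven by the force
$$
F^i_k=N^{-1/2}\,\partial_2\Psi(w_k)\,\chi(Q_k)\,\nabla\varphi(X^i_k)+O(\ell^2/N),\qquad|F^i_k|\lesssim\ell/\sqrt N .
$$
By telescoping,
$$
\psi(Z_k^i)-\varpi\psi=\sum_{j\ge0}\big[\psi_j(Z^i_{k-j})-\psi_{j+1}(Z^i_{k-j-1})\big]\qquad\text{in }L^2 . \tag{17}
$$
Given the past, the increments $\Xi^i$ are independent across $i$. Inserting the first-order form of (13) into (17) thus yields
$$
\Big\|\frac1N\sum_i\psi(Z^i_k)-\varpi\psi\Big\|_{L^2}\lesssim\frac{\ell}{\sqrt N}\,\|\psi\|_1 . \tag{18}
$$
Since $32^2C_0\gamma\le1/4$ in our regime, (18) applied to $|\nabla\varphi|^2$ gives $\mathbb P(\chi(Q_k)\ne1)\lesssim\ell^2/N$.

Next insert the full form of (13) into (17) with $\psi=\varphi$. Apply (18) to each $g_j$ and use (14). We obtain
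$$
\frac{M_k}{32}=\Theta^N_k+\big(\Sigma*\partial_2\Psi(w)\big)(k)+O_{L^2}\Big(\frac{\ell^2}{\sqrt N}\Big),\qquad\Theta_k^N=\sum_{j\ge0}\frac1{\sqrt N}\sum_i\Xi^i_{j,k-j}.
$$
The $j$th term of $\Theta^N_k$ has $L^2$ norm $O(\vartheta^j)$.

The extra force on $y$ is $\partial_1\Psi(w_k)\chi(Q_k)/32$. Let $y^0$ be the stationary uncoupled chain with $\lambda=1$ driven by the noise of $y$. Then
$$
w=w^0+H*\nabla\Psi(w),\qquad H=\operatorname{diag}(R_1/32,\,32\Sigma),\qquad w^0=(y^0,32\Theta^N)+O_{L^2}(N^{-1/4}), \tag{19}
$$
and $w^0$ is stationary.

**Step 3: the noise is asymptotically Gaussian.** Fix $j_0$. Given the past at time $k$, the vectors $(\Xi^i_{j,k+1})_{j\le j_0}$ are centered and bounded. They are independent of each other and of the new noise of $y$. Their conditional covariances are
$$
\big(K(\varphi_j\varphi_{j'})-\varphi_{j+1}\varphi_{j'+1}\big)(Z^i_k)+O\big(|F_k^i|(1+|Z^i_k|)\big).
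$$
By (18), the average of these covariances converges in probability to the $\varpi$-mean of the first term. The conditional characteristic function of the normalized sum therefore converges in probability to a deterministic Gaussian characteristic function.

Conditioning successively over finitely many times gives joint convergence. The limits are independent across times and independent of the noise of $y$. Let $j_0\to\infty$, using the $O(\vartheta^j)$ bound. Then $\Theta^N$ converges in finite-dimensional distributions, jointly with the noise of $y$, to an independent centered Gaussian process $\Theta$.

The covariance of $\Theta$ is that of $\sum_j\Xi_{j,k-j}$ for one undriven stationary copy. By (13) and (17), that sum equals $\varphi(X_k)$. So $\Theta$ has covariance $D$.

**Step 4: the cutoff is asymptotically inactive.** We have $\det(I-t\hat HJ)=1-t^2\hat R_1\hat\Sigma$. By stability and compactness, this has no zero on some disk of radius greater than one, for any $t\in[0,1]$. Hence $w\mapsto w-tH*Jw$ has an inverse $\mathcal G_t$ that acts only on present and past values. Its coefficients are $O(\varsigma^{2j})$ for some $\varsigma<1$, uniformly in $t$. After enlarging $\varsigma$, the same holds for $\mathcal G_t$ composed with convolution by $H$.

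Stationary square-integrable sequences grow subexponentially almost surely. Thus (19) gives, almost surely and for all $t$ at once,
$$
w=\mathcal G_t\big[w^0+H*(\nabla\Psi(w)-tJw)\big]. \tag{20}
$$
Let $r=\sup_{j\ge0}\varsigma^j|w_{-j}|$, and use (20) at time $0$ with the random value $t=t(r)$. The function $x\mapsto x(1+|\log x|)$ is increasing, and $|w_{-j}|\le\varsigma^{-j}r$. So (16) gives
$$
|w_0|\lesssim\sum_{j\ge0}\varsigma^{2j}|w^0_{-j}|+\frac r\Lambda\sum_{j\ge0}\varsigma^{j}(1+j),
$$
with a constant depending only on $H$.

By stationarity, $\|r\|_{L^2}\le\|w_0\|_{L^2}/(1-\varsigma)<\infty$. Choose $\Lambda$ large enough to absorb the last term. Then $\|w_0\|_{L^2}\lesssim1$ uniformly in $N$. Since $\nabla\Psi(w)=Jw$ for $|w|\le\ell$,
$$
\mathbb E|\nabla\Psi(w_0)-Jw_0|\le3\,\mathbb E\big[|w_0|\mathbf 1_{|w_0|>\ell}\big]\lesssim1/\ell .
$$

**Step 5: the limit.** Equation (20) with $t=1$ now gives $w=\mathcal G_1(y^0,32\Theta^N)+o_{L^1}(1)$. By Step 3 and the uniform $L^2$ bounds, $y$ converges jointly with its own noise to the stationary Gaussian solution of
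$$
y=y^0+R_1*(\Theta+\Sigma*y).
$$
Its spectral density is $(\hat C_1+|\hat R_1|^2\hat D)/|1-\hat R_1\hat\Sigma|^2$, which is $\hat C$ in (6).

Finally, $\mathbb E[y^0_jS^y_k]=R_1(j)$ for all $j\le k$, and $\Theta$ is independent of $S^y_k$. Hence the sequence $\operatorname{Cov}(y_k,S^y_k)$ has transform $\hat R_1/(1-\hat R_1\hat\Sigma)=\hat R$. ∎

### 5.3 Metastability Analysis (Proof of Theorem 3.1)

After the normalization of Section 2.3, a small $c_0$ puts us in the small-parameter regime. We first find a feature whose mean oscillates exactly in phase with a weak periodic force. We then let many copies generate that force through their empirical mean. The idea of making the potential locally simple along a finite cycle also appears in [LRP16, GTD23, Bou26].

**Step 1: a feature with real response.** By Theorems 3.4 and 3.5, there are a network of slack at most $1/100$ and a feature $\varphi$ such that
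$$
\varpi|\nabla\varphi|^2\le C_0\gamma,\qquad|\hat\Sigma^\varphi|\le2\sqrt\gamma,\qquad\operatorname{Im}\hat\Sigma^\varphi(1)<-\gamma/2 .
$$
By continuity, the last inequality also holds at some $\omega_0$ with $|\omega_0-1|\le\gamma$ and $h\omega_0=2\pi l/L$, where $L\ge1000$ is prime and $0<l<L$.

Add an uncoupled port $y$ with $\lambda=21/20$. By Lemma 5.1,
$$
\hat R_\lambda(\omega_0)=20+o(1),\qquad\operatorname{Im}\hat R_\lambda(\omega_0)=(400+o(1))\gamma .
$$
Take $s$ as in Section 5.2.3, with a large truncation level. The response $R^s$ of $s(y)$ then satisfies $\operatorname{Re}\hat R^s(\omega_0)\ge19.5$ and $0<\operatorname{Im}\hat R^s(\omega_0)\le500\gamma$. Put
$$
\psi=s(y)+\sqrt\tau\,\varphi,\qquad\tau=-\frac{\operatorname{Im}\hat R^s(\omega_0)}{\operatorname{Im}\hat\Sigma^\varphi(\omega_0)}\in(0,1000].
$$
Then $\psi$ is a feature, and $\Sigma^\psi=R^s+\tau\Sigma^\varphi$ by independence. Since $\gamma$ is small,
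$$
\Sigma_0:=\hat\Sigma^\psi(\omega_0)\ \text{ is real},\qquad\Sigma_0\ge19,\qquad\varpi|\nabla\psi|^2\le1.2 .
$$

Add one more uncoupled coordinate $x_\circ$, which will record the time elapsed since the start. When the chain starts at $0$, the variance of this coordinate increases at step $k+1$ by
$$
\big|e_1^\top(A-\lambda\mathbf be_1^\top)^k\,\Gamma\big|^2,\qquad e_1=(1,0)^\top .
$$
This is a polynomial in $\lambda$. It is positive at $\lambda=0$, because $A$ and $\Gamma\Gamma^\top$ have nonnegative entries and positive diagonals. We can therefore choose $\lambda\in[1,16]$ so that all these increments are positive. Then $t_k=\mathbb E\cos X_{\circ,k}$ decreases strictly from $t_0=1$ to its stationary value $t_\infty$.

Let $u$, on $\mathbb R^m$, denote the network with both added coordinates.

**Step 2: one periodically driven copy.** Let $\zeta_k=\cos(h\omega_0k+\theta_0)$. Choose $\theta_0$ so that $0,\zeta_0,\dots,\zeta_{L-1}$ are distinct, and let $\varrho>0$ be their smallest gap. For a small amplitude $f>0$, put $f_0=0$ and $f_k=f\zeta_k$ for $k\ge1$.

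Start the chain of $u$ at $0$ and drive it with $F_k=f_k\nabla\psi(X_k)$. This does not affect $x_\circ$. The first-order form of (13) gives
$$
|\mathbb E\phi(Z_k)-\varpi\phi|\lesssim\|\phi\|_1(\vartheta^k+f)\qquad\text{whenever }\|\phi\|_1<\infty. \tag{21}
$$
Now sum the full form of (13) for $\psi$, and use $K^k\psi(0)=0$. With $g_j$ as in (14) for the feature $\psi$, we get
$$
\mathbb E\psi(X_k)=\sum_{j=0}^{k-1}f_{k-1-j}\,\mathbb Eg_j(Z_{k-1-j})+O(f^2)=\Sigma_0f\zeta_k+O(fk\vartheta^k+f^2).
$$
The second equality uses (14) and (21). It also uses $(\Sigma^\psi*\zeta)(k)=\Sigma_0\zeta_k$, which holds because $\Sigma_0$ is real.

We can thus fix $k_0$ such that, for all sufficiently small $f$ and all $k\ge k_0$,
$$
|\mathbb E\psi(X_k)-\Sigma_0f\zeta_k|\le\Sigma_0f\varrho/10,\qquad\mathbb E|\nabla\psi(X_k)|^2\le1.4 . \tag{22}
$$

**Step 3: the potential.** For $\zeta\in\{0,\zeta_0,\dots,\zeta_{L-1}\}$, let $I_\zeta$ be the interval with center $\Sigma_0f\zeta$ and radius $\Sigma_0f\varrho/5$. Neighboring intervals $I_\zeta$ and $I_{\zeta'}$ are at least $\frac35\Sigma_0f|\zeta-\zeta'|$ apart. Hence there is a smooth function $\Phi$ with
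$$
\Phi(0)=0,\qquad\Phi'=f\zeta\ \text{ on }I_\zeta,\qquad|\Phi'|\le f,\qquad0\le\Phi''\le2/\Sigma_0 .
$$

Choose smooth functions $\chi_0,\dots,\chi_{k_0-1},\chi_\infty$ with values in $[0,1]$ and disjoint supports. We require $\chi_k=1$ near $t_k$ for $k<k_0$, and $\chi_\infty=1$ near $[t_\infty,t_{k_0}]$. These functions do not depend on $f$.

On $(\mathbb R^m)^n$, let $M$, $Q$ and $T$ be the averages over $i\le n$ of $\psi(x^i)$, $|\nabla\psi(x^i)|^2$ and $\cos x_\circ^i$. With $\chi$ as in Section 5.2.4, define
$$
\mathcal F(M,Q,T)=\sum_{k<k_0}\chi_k(T)f_kM+\chi_\infty(T)\,\chi(Q/3)\,\Phi(M),\qquad U_n=\sum_{i=1}^nu(x^i)-n\mathcal F(M,Q,T).
$$

The triple $(M,Q,T)$ stays in a bounded set that does not depend on $n$. On that set, all first and second derivatives of $\mathcal F$ are $O(f)$, except for $\partial_M^2\mathcal F$. That derivative lies in $[0,2/19]$ and vanishes for $Q\ge3$.

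The three averages have gradients of size $O(n^{-1/2})$ and Hessians of size $O(1/n)$. Moreover, $n|\nabla M|^2=Q$. The nonquadratic part of $U_n$ therefore has Hessian norm at most
$$
\frac18+\frac1{100}+\frac6{19}+O(f).
$$
Fix $f$ small enough that this is at most $1/2$ and that (22) holds. Near the origin, $\mathcal F=f_0M=0$, so $\nabla U_n(0)=0$. Thus $U_n$ is a network. It satisfies Assumption 2.1, and by Lemma 5.4 its chain has a unique stationary law $\pi_h$.

**Step 4: comparison with independent copies.** Run $n$ independent copies of the driven chain from Step 2. Couple them with the chain of $U_n$ started at $0$ by using the same noise.

By (22) and the choice of $\mathcal F$, there is $r_0>0$, independent of $k$ and $n$, with the following property. Whenever $M$, $Q$ and $T$ are each within $r_0$ of their expectations for the independent system at time $k$, we have
$$
\nabla\mathcal F=(f_k,0,0),\qquad\text{and hence}\qquad-\nabla_{x^i}U_n=-\nabla u(x^i)+f_k\nabla\psi(x^i).
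$$
By induction, the two systems coincide until one of these three conditions fails for the independent system.

The three summands are bounded. By Hoeffding's inequality, a failure at any given time has probability at most $6e^{-2c'n}$, for some $c'>0$ independent of $k$ and $n$. A union bound shows that, with probability at least $1-12e^{-c'n}$, the chain of $U_n$ satisfies
$$
M(X_k)\in I_{\zeta_k}\qquad\text{for all }k_0\le k\le e^{c'n}. \tag{23}
$$

The same argument applies to $n$ undriven copies started from $\mu_0=\varpi^{\otimes n}$. Their expectations are $(0,\varpi|\nabla\psi|^2,t_\infty)$, and $\mathcal F$ vanishes near this point. With the same probability, the chain of $U_n$ started from $\mu_0$ therefore has $M(X_k)\in I_0$ for all $k\le e^{c'n}$.

**Step 5: conclusion.** The $L$ sets $\{M\in I_{\zeta_j}\}$ are disjoint, so one of them has $\pi_h$-mass at most $1/L$. By (23), for large $n$ there is a time $k\in(e^{c'n}-L,e^{c'n}]$ with
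$$
\mathrm{TV}(\delta_{(0,0)}K^k,\pi_h)\ge1-\frac1L-12e^{-c'n}\ge0.99 .
$$
This distance is nonincreasing in $k$, which proves (i) in dimension $mn$.

For (ii), take $\mathcal A=\{M\in\bigcup_jI_{\zeta_j}\}$ and $\mathcal B=\{M\in I_0\}$. Since $M$ is $O(n^{-1/2})$-Lipschitz, these sets are at distance $\gtrsim\sqrt n$. The second moment of $\mu_0$ is $O(n)$.

For general $d$, take $n=\lfloor d/m\rfloor$ and add $d-mn$ uncoupled coordinates with $\lambda=1$. Choosing $c$ small and $d_0$ large, and undoing the normalization, completes the proof. ∎
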